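# Minimax-Optimal Policy Gradients for Fork–Join Queuing Networks in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradients for queuing systems become hard to estimate as the traffic intensity $\rho$ approaches one. For service-rate control of the $M/M/1$ queue, Che, Dong and Namkoong state an asymptotic variance bound of $O(N^{-1}(1-\rho)^{-3}+(1-\rho)^{-2})$ for a pathwise estimator built from a trajectory of length $N$. We give an estimator with mean squared error $O(N^{-1}(1-\rho)^{-2})$. The bound holds for every $N$, every acyclic fork–join network, and all nondegenerate input distributions with more than four moments. The estimator needs only samples and the input means, and it runs in near-linear time for light-tailed inputs. When the means are known only to accuracy $\eta$, the error increases by $\min\{\eta^2,N^{-1}\}(1-\rho)^{-4}$. We prove that both terms are minimax optimal for every such network. We also correct the earlier bound: the estimation noise of the ordinary pathwise estimator has order $N^{-1}(1-\rho)^{-4}$, the same as for REINFORCE.

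## 1 Introduction

Gradient methods offer a way to tune service systems and production lines from observed arrival and service times. They are most needed when the system is congested, which is also when its trajectories are least informative. Write $\varepsilon=1-\rho$. A queue takes about $\varepsilon^{-2}$ jobs to forget its initial state, so time averages converge slowly.

Che, Dong and Namkoong [5] study this difficulty for the $M/M/1$ queue under a randomized service rate, where the policy gradient has order $\varepsilon^{-1}$. Their heavy-traffic result [5, Theorem 2] states that

$$\operatorname{Var}_\infty(\mathsf{PATHWISE})=O(N^{-1}\varepsilon^{-3}+\varepsilon^{-2}),\qquad \operatorname{Var}_\infty(\mathsf{REINFORCE})=\Theta(N^{-1}\varepsilon^{-4}+\varepsilon^{-2}).\tag{1}$$

Here $\operatorname{Var}_\infty$ replaces the variance of each time average by its central limit approximation. This leaves open what happens at finite $N$, with other distributions, and in networks. It also leaves open the best achievable rate.

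We answer these questions for acyclic fork–join networks, which include the $GI/GI/1$ queue, tandem lines and assembly systems. Our main observation is that the worst heavy-traffic noise comes from the sample means of the inputs. An error in a mean is amplified by $\varepsilon^{-2}$. We prove that every other error in the input distributions is amplified by only $\varepsilon^{-1}$. We therefore rescale the observations to have the correct means, and compute the gradient of the network driven by resampled observations.

- **A better rate in a larger model.** With known means, as in [5], this estimator has mean squared error $O(N^{-1}\varepsilon^{-2})$ for every $N\ge1$ (Theorem 2). This gains a factor $\varepsilon$ in the first term of the pathwise bound in (1) and removes the second term. In the example of [5], the relative error is $O(N^{-1/2})$ uniformly in the load.
- **Near-linear running time.** For light-tailed inputs, the same accuracy takes $N\,\mathrm{polylog}(N/\varepsilon)$ operations, even when $N$ is far below $\varepsilon^{-2}$ (Theorem 3).
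- **Optimality among all estimators.** For every network we determine the minimax error up to constants, including its dependence on how accurately the means are known (Theorems 2 and 4).
- **A correction.** The pathwise bound in (1) is incorrect as stated. Its first term should be $N^{-1}\varepsilon^{-4}$ (Proposition 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the estimator and its guarantees, Section 5 gives the lower bound, and Section 6 lists limitations. All proofs are in Appendix A.

## 2 Related Work

**Gradient Estimation for Queues.** The control problem and the comparison (1) come from [5]. Glynn and Olvera-Cravioto [10] and Wang and Rhee [21] estimate steady-state derivatives using transition densities. Dong, Light and Tong [8] give finite-time bounds for infinitesimal perturbation analysis in a multi-server queue. We assume no access to densities and seek the optimal dependence on the load.

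**Simulation in Heavy Traffic.** Whitt [22] describes how the required run length grows with congestion. For the mean wait of a single server, Minh and Sorli [17] and Henderson and Glynn [11] greatly reduce this growth by exploiting known input moments. Martingale controls have also been used in network control [7]. The idea that known moments help is therefore classical. The single-server results rely on an identity that gives the leading heavy-traffic term explicitly. Our argument needs no such formula and allows several bottlenecks.

**Plug-in and Multilevel Estimation.** Pitts [18] studies nonparametric plug-in estimation for a fixed $GI/G/1$ queue. Chen, Liu and Hong [6] emphasize how sensitive plug-in methods are to rate errors under congestion. Our rescaling is the moment-matching device of Monte Carlo simulation [4]. Our implementation uses the multilevel method of Giles [9], which Blanchet et al. [3] applied to reflected Brownian motion.

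**Last-Passage Percolation.** Sojourn times in fork–join networks are maxima over paths [2]. Replacing the weights one at a time is an established way to compare such maxima [16, 19]. The ingredient we add is a sharp bound on the number of near ties between paths (Lemma 3). To our knowledge, the resulting load-uniform Lipschitz estimate and the minimax rate are new.

## 3 Model for Fork–Join Queuing Networks

### 3.1 The Control Problem

The network has $d$ first-come-first-served single-server stations with unlimited buffers. They form the vertices of a directed acyclic graph. There is one stream of jobs, and each job needs work at every station. A job that has arrived becomes available at a station once all predecessors of that station have finished it. It leaves when all stations have finished it.

Inter-arrival times have law $P_0$, and workloads at station $j$ have law $P_j$. All these inputs are positive and independent. Let $m_j$ be the mean of $P_j$, and choose units so that all nominal means equal one. When station $j$ works at rate $a_j$, let $Q_P(a)$ be the steady-state mean number of jobs in the network.

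We use the policy of [5] at each station. Fix $c\in(0,1)$ and $\theta\in(0,\infty)^d$. Given maximal rates $\mu_j>1$, set

$$A_j=\mu_j-h_jY_j,\qquad h_j=c(\mu_j-1),\qquad Y_j\sim\mathrm{Beta}(\theta_j,1)\ \text{independently}.$$

Put $\rho=\max_j1/\mu_j$ and $\varepsilon=1-\rho$. The objective is $J_P(\theta)=\mathbb E[Q_P(A)]$. Differentiating the policy density gives

$$\nabla J_P(\theta)=\mathbb E[Q_P(A)Z],\qquad Z_j=\theta_j^{-1}+\log Y_j,\tag{2}$$

where $\mathbb EZ_j=0$ and $\mathbb EZ_j^2=\theta_j^{-2}$. We observe the inter-arrival times and workloads of $N$ jobs and wish to estimate (2).

**Assumption 1.** Fix $p>4$ and $K\ge2$. The rates satisfy $\mu_j\le K$, and $0\le\eta\le(1-c)\varepsilon/8$. The laws $P=(P_0,\dots,P_d)$ belong to the class $\mathcal P_\eta$ defined by

$$|m_j-1|\le\eta,\qquad \int x^p\,dP_j\le K,\qquad \operatorname{Var}(P_j)\ge1/K\qquad(0\le j\le d).$$

A restriction of the form $\eta=O(\varepsilon)$ is needed for stability. The setting of [5] is $d=1$, $\eta=0$ and exponential inputs. Unless stated otherwise, $C$ denotes a constant depending only on $d,c,\theta,p,K$. Its value may change between occurrences.

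### 3.2 System Description

First take all laws to have mean one, and let the service times at station $j$ be $s_j$ times the workloads. Number jobs backwards from a tagged job $0$. Let $S_{ij}$ be the workload of job $i$ at station $j$, and let $S_{i0}$ be the time from the arrival of job $i$ to the next arrival. We call $i$ the *column* and $j$ the *row*.

A **path** $\pi$ consists of a *chain* of stations $j_1,\dots,j_r$, where $j_{l+1}$ is a predecessor of $j_l$, and integer *corners* $0=n_0\le n_1\le\dots\le n_r$. Its depth is $|\pi|=n_r$. It occupies the integer intervals $\pi_{j_l}=[n_{l-1},n_l]$ and $\pi_0=[1,n_r]$, and $\pi_j=\emptyset$ in the other rows. With $s_0=-1$, define

$$w(\pi)=\sum_{j=0}^d s_j\sum_{i\in\pi_j}S_{ij},\qquad F=\sup_\pi w(\pi),\qquad q_P(s)=\mathbb EF.$$

Iterating Lindley's recursion at each station shows that $F$ is the stationary sojourn time [2]. The function $q_P$ is convex and nondecreasing in $s_1,\dots,s_d$.

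For general means, let $P_j^\circ$ be $P_j$ rescaled to mean one. Little's law gives

$$Q_P(a)=q_{P^\circ}(s),\qquad s_j=\frac{m_j}{m_0a_j}.$$

Every action of the policy satisfies $1/a_j\le1-(1-c)\varepsilon$. Hence, whenever all means lie in $[1-\eta,1+\eta]$,

$$\frac1{2K}\le s_j\le1-\delta,\qquad \delta:=\frac{(1-c)\varepsilon}{2}.\tag{3}$$

## 4 Gradient Estimation

### 4.1 The standard approach: averaging along a trajectory

For the $M/M/1$ queue, the pathwise estimator of [5] draws one action and returns

$$h\,\theta^{-1}(Y\log Y)\,\widehat\nabla Q_N(A),\qquad \widehat\nabla Q_N(a)=-\frac1{a^2N}\sum_{i=1}^ND_i.$$

Here $D_i$ is the total workload of the jobs that precede job $i$ in its busy period. We count jobs, whereas [5] counts events; this changes the asymptotic variance by a factor of two.

**Proposition 1.** *Let $V(a)$ be the variance in the central limit theorem for $\widehat\nabla Q_N(a)$. Then $V(a)\sim20(1-1/a)^{-6}$ as $a\downarrow1$. Consequently, the estimation-noise term of $\operatorname{Var}_\infty(\mathsf{PATHWISE})$ is asymptotic to*

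$$\frac{20c^2}{\theta^2}\,\mathbb E\left[\frac{(Y\log Y)^2}{(1-cY)^6}\right]\frac1{N\varepsilon^4}.$$

The proof is in Appendix A.1. It follows that the first bound in (1) fails whenever $N\varepsilon^2\to0$. When $N\ge\varepsilon^{-2}$, both expressions in (1) have order $\varepsilon^{-2}$.

The discrepancy comes from a variance formula with exponent $5$ that [5] quotes from [12]. We have not checked that quotation against the original, and we do not claim the exponent $6$ as new. We prove it here because it changes the comparison.

### 4.2 Our approach: calibrating the inputs

For laws on $[0,\infty)$ with survival functions $\bar P$ and $\bar P'$, define

$$\zeta(P,P')=\int_0^\infty(1+x)\,|\bar P(x)-\bar P'(x)|\,dx,\qquad v(P)=\inf_{y\in\mathbb R}\int\min\{(x-y)^2,1\}\,dP(x).$$

Call $P$ **$\kappa$-regular** if it has mean one, variance at most $\kappa$, and $v(P)\ge1/\kappa$. Discrete laws are allowed.

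**Theorem 1.** *Let $\kappa\ge1$ and $0<\delta<1$, and let $P_j,P_j'$ be $\kappa$-regular for $0\le j\le d$. For all $s\in[1/\kappa,1-\delta]^d$,*

$$|q_P(s)-q_{P'}(s)|\le\frac C\delta\sum_{j=0}^d\zeta(P_j,P_j'),$$

*where $C$ depends only on $d$ and $\kappa$.*

The proof is in Appendix A.2. To see the idea, note that about $\delta^{-2}$ inputs affect $F$. Changing the law of one input while preserving its mean matters only if that input can change which path is optimal. We show that only $O(\delta^{-1})$ inputs are in this position on average.

The theorem suggests the following estimator, which has no tuning parameters.

> **Algorithm 1 (Calibrated policy gradient).**
> 1. For each $0\le j\le d$, compute the mean $\bar S_j$ of the $N$ observations in row $j$.
> 2. Let $\widehat P_j$ be the empirical law of these observations divided by $\bar S_j$.
> 3. Let $\widehat m_j$ be the point of $[1-\eta,1+\eta]$ closest to $\bar S_j$.
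> 4. Set $\widehat Q(a)=q_{\widehat P}(\widehat s)$, where $\widehat s_j=\widehat m_j/(\widehat m_0a_j)$.
> 5. Return $\widehat g=\mathbb E[\widehat Q(A)Z\mid\text{data}]$.

Since $\widehat Q$ is Lipschitz on the set of actions, $\widehat g_j$ is also the conditional mean of the pathwise expression $h_j\theta_j^{-1}(Y_j\log Y_j)\,\partial_j\widehat Q(A)$.

**Theorem 2.** *Under Assumption 1, for every $N\ge1$,*

$$\mathbb E\|\widehat g-\nabla J_P(\theta)\|^2\le C\,\mathcal R_N,\qquad \mathcal R_N:=\underbrace{\frac1{N(1-\rho)^2}}_{\text{unknown shapes}}+\underbrace{\frac{\min\{\eta^2,N^{-1}\}}{(1-\rho)^4}}_{\text{unknown means}}.$$

*The same bound holds for $\mathbb E\sup_a|\widehat Q(a)-Q_P(a)|^2$, with the supremum over all actions of the policy.*

The proof is in Appendix A.3. The bound includes bias and requires no burn-in. The second term vanishes for known means, and it is dominated by the first whenever $\eta\le\varepsilon/\sqrt N$.

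### 4.3 Computing the estimator

Direct simulation in step 5 would take at least order $\varepsilon^{-2}$ steps per sample. We avoid this by simulating blocks of jobs at several resolutions. We count an arithmetic operation, a comparison, an elementary function evaluation or a uniform random draw as one operation.

**Theorem 3.** *Let $L\ge1$ be the largest point in the supports of the $\widehat P_j$. A randomized algorithm using at most $CN(L+\log(N/\varepsilon))^C$ operations returns $\widetilde g$ with*

$$\mathbb E\big[\|\widetilde g-\widehat g\|^2\mid\text{data}\big]\le CN^{-1}\varepsilon^{-2}.$$

*In particular, $\widetilde g$ satisfies the gradient bound of Theorem 2. For fixed input laws with a finite exponential moment, the expected number of operations is $N\,\mathrm{polylog}(N/\varepsilon)$.*

The algorithm and proof are in Appendix A.4.

## 5 Can Any Estimator Do Better? A Minimax Lower Bound

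The lower bounds in [5] concern REINFORCE, with or without a constant baseline. We allow any randomized function of the inputs of $N$ jobs. This covers adaptive choices of actions, value functions fitted to the same data, and unlimited resampling.

**Theorem 4.** *Fix the network, $c$, $\theta$ and $p$. There are $K_0,\varepsilon_0,c_0>0$ such that, for all $K\ge K_0$, all $\mu$ and $\eta$ allowed by Assumption 1 with $\varepsilon\le\varepsilon_0$, and all $N\ge1$,*

$$\inf_{\check g}\ \sup_{P\in\mathcal P_\eta}\mathbb E_P\|\check g-\nabla J_P(\theta)\|^2\ge c_0\,\mathcal R_N.$$

The proof is in Appendix A.5. Thus $\mathcal R_N$ is the minimax rate. In particular, when $\eta\ge N^{-1/2}$, no estimator improves on the order $N^{-1}(1-\rho)^{-4}$. Knowing the dynamics improves the heavy-traffic exponent only when it is combined with information about the means.

## 6 Conclusion

We have determined the optimal error for estimating service-rate policy gradients in acyclic fork–join networks. With known means it is $N^{-1}(1-\rho)^{-2}$, and a calibrated plug-in estimator attains it. Three limitations remain.

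- The proof uses the representation of sojourn times as maxima over paths. It does not cover feedback or the multi-class scheduling problems in the experiments of [5].
- The policy is randomized, as in [5, Theorem 2]. We do not claim the same rate for the derivative at a single deterministic action.
- The logarithmic factors in Theorem 3 have not been optimized.

## A Proofs

### A.1 Proof of Proposition 1

Put $s=1/a$ and $\gamma=1-s$. The number $\tau$ of jobs in an $M/M/1$ busy period has the classical generating function

$$\mathbb Ez^\tau=\frac{1+s-\sqrt{(1+s)^2-4sz}}{2s}.$$

Its first four derivatives at $z=1$ are $\gamma^{-1}$, $2s\gamma^{-3}$, $12s^2\gamma^{-5}$ and $120s^3\gamma^{-7}$. Therefore

$$\mathbb E\tau=\gamma^{-1},\qquad \mathbb E\tau^2\sim2\gamma^{-3},\qquad \mathbb E\tau^3\sim12\gamma^{-5},\qquad \mathbb E\tau^4\sim120\gamma^{-7}.$$

Let $M_k$ be the sum of the first $k$ workloads minus $k$. The sum of the $D_i$ over one busy period is

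$$B=\tfrac12\tau(\tau-1)+\Xi,\qquad \Xi=\sum_{k=1}^\tau M_{k-1}.$$

Since $\tau$ is a stopping time, the Burkholder–Rosenthal inequality gives $\mathbb E\max_{k\le\tau}M_k^4\le C(\mathbb E\tau^2+\mathbb E\tau)$. By Cauchy–Schwarz,

$$\mathbb E\Xi^2\le(\mathbb E\tau^4)^{1/2}\big(\mathbb E\max_{k\le\tau}M_k^4\big)^{1/2}=O(\gamma^{-5}).$$

It follows that $\bar D:=\mathbb EB/\mathbb E\tau\sim\gamma^{-2}$, and

$$\mathbb E(B-\bar D\tau)^2\sim\tfrac14\mathbb E\tau^4-\bar D\,\mathbb E\tau^3+\bar D^2\,\mathbb E\tau^2\sim(30-12+2)\gamma^{-7}.$$

The regenerative central limit theorem [1, Chapter VI] gives

$$V(a)=s^4\,\mathbb E(B-\bar D\tau)^2/\mathbb E\tau\sim20\gamma^{-6}.$$

The estimation-noise term is the mean conditional variance $N^{-1}h^2\theta^{-2}\mathbb E[(Y\log Y)^2V(A)]$. The result follows because $h\sim c\varepsilon$ and $1-1/A\sim(1-cY)\varepsilon$ uniformly in $Y$. ∎

### A.2 Proof of Theorem 1

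In this subsection constants depend only on $d$ and $\kappa$. We use Kingman's inequality [13]: if $X_1,X_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2$, then for $\gamma>0$,

$$\mathbb E\sup_{n\ge0}\Big(\sum_{i=1}^nX_i-\gamma n\Big)\le\frac{\sigma^2}{2\gamma}.\tag{4}$$

Write $\xi_j(\pi)=\sum_{i\in\pi_j}(S_{ij}-1)$.

**Lemma 1.** *Suppose the laws have mean one and variances $\sigma_j^2$, and $s\in[0,1-\delta]^d$. There is a random variable $G\ge0$ with $\mathbb EG\le C_d(1+\sum_j\sigma_j^2)/\delta$ such that, for every path and row,*

$$w(\pi)\le G-\delta|\pi|/2,\qquad |\xi_j(\pi)|\le G+\delta|\pi|/2.$$

*In particular, $0\le q_P(s)\le\mathbb EG$, and $|\xi_j(\pi)|\le2G$ whenever $w(\pi)\ge0$.*

*Proof.* Put $\gamma=\delta/(4d+4)$ and

$$G_j=\sup_{n\ge0}\Big(\Big|\sum_{0\le i<n}(S_{ij}-1)\Big|-\gamma n\Big).$$

By (4), $\mathbb EG_j\le\sigma_j^2/\gamma$. Each $\pi_j$ is an interval in $[0,|\pi|]$, so $|\xi_j(\pi)|\le2G_j+2\gamma(|\pi|+1)$. Also,

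$$w(\pi)\le d-\delta|\pi|+\sum_{j=0}^ds_j\xi_j(\pi).\tag{5}$$

Take $G=d+1+2\sum_jG_j$. ∎

The next lemma bounds the probability of a near tie by a covariance. Its first step is the exchangeable-pair identity from Stein's method [14].

**Lemma 2.** *Let $\Sigma$ be a sum of $b$ independent centered draws from a $\kappa$-regular law. Let $t\ge2$, $b\ge t^2$ and $x\in\mathbb R$. Let $\chi$ be a $\{0,1\}$-valued random variable with $1\{\Sigma>x\}\le\chi\le1\{\Sigma\ge x\}$. Then*

$$b\,\mathbb P(|\Sigma-x|\le t)\le Ct\Big(\mathbb E[\Sigma\chi]+t\min\{1,\sqrt b/|x|\}\Big).$$

*Proof.* Let $f(y)$ be $y-x$ clipped to $[-2t,2t]$. Write $\Sigma=\sum_iX_i$, and let $X_i'$ be independent copies. Exchangeability gives

$$\mathbb E[\Sigma f(\Sigma)]=\frac12\sum_{i=1}^b\mathbb E\big[(X_i-X_i')\big(f(\Sigma)-f(\Sigma-X_i+X_i')\big)\big].$$

Each integrand is nonnegative. On $\{|\Sigma-x|\le t\}$ it is at least $\min\{(X_i-X_i')^2,1\}$. Averaging over $X_i'$ gives

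$$b\,\mathbb P(|\Sigma-x|\le t)\le2\kappa\,\mathbb E[\Sigma f(\Sigma)].\tag{6}$$

We have not yet used $b\ge t^2$. Since $|f|\le2t$, it follows that for all $b\ge1$ and $t\ge2$,

$$\sup_x\mathbb P(|\Sigma-x|\le t)\le Ct/\sqrt b.\tag{7}$$

Next, $|f(\Sigma)-2t(2\chi-1)|\le2t\,1\{|\Sigma-x|\le2t\}$. As $\mathbb E\Sigma=0$,

$$\mathbb E[\Sigma f(\Sigma)]\le4t\,\mathbb E[\Sigma\chi]+2te,\qquad e:=\mathbb E\big[|\Sigma|;\,|\Sigma-x|\le2t\big].$$

Here $\mathbb E[\Sigma\chi]\ge0$, because $\Sigma\chi\ge0$ if $x\ge0$ and $\Sigma(\chi-1)\ge0$ if $x<0$.

To bound $e$, split $\Sigma=\Sigma^{(1)}+\Sigma^{(2)}$ into sums of $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$ terms. One part has modulus at least $|\Sigma|/2$. For each choice of that part, condition on it and apply (7) to the other. This gives

$$e\le\frac{Ct}{\sqrt b}\sum_{l=1}^2\mathbb E\big[|\Sigma^{(l)}|;\,|\Sigma^{(l)}|\ge(|x|-2t)/2\big].$$

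Each expectation is at most $C\sqrt b$, and at most $Cb/|x|$ if $|x|\ge4t$. If $|x|<4t$, then $\sqrt b/|x|\ge1/4$. In all cases $e\le Ct\min\{1,\sqrt b/|x|\}$. Substituting into (6) proves the lemma. ∎

Fix a horizon $H$ and let $F_H=\max_{|\pi|\le H}w(\pi)\ge0$. Given $u\ge2$, call a path **good** if $|\pi|\le H$ and $w(\pi)\ge F_H-u$. Call a column $i$ **contested** if $i\in\pi_j\setminus\pi_j'$ for some row $j$ and some good paths $\pi,\pi'$.

**Lemma 3.** *If all laws are $\kappa$-regular and $s\in[1/\kappa,1-\delta]^d$, the expected number of contested columns is at most $Cu/\delta$, uniformly in $H$.*

*Proof.* Set $t=\lceil\kappa u\rceil$. By Lemma 1, good paths have depth at most $R=2(G+u)/\delta$, and $\mathbb ER\le C\delta^{-2}+2u/\delta$. There are at most $R+1$ contested columns, which settles the case $t>1/\delta$.

Assume now that $t\le1/\delta$, so $\mathbb ER\le C\delta^{-2}$. Partition the columns into blocks

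$$I_k=[t^2k^2,\,t^2(k+1)^2),\qquad b_k=|I_k|=t^2(2k+1),\qquad k\ge0.$$

If $k\ge1$ and a path has no corner in $I_k$, each of its rows either contains $I_k$ or misses it. Let $\mathcal E_{kj}$ be the event that there are two good paths without corners in $I_k$, one containing $I_k$ in row $j$ and the other missing it in row $j$.

*Step 1: reduction to blocks.* For each chain that carries a good path, and each index $l$, select good paths on that chain with the smallest and the largest $n_l$. At most $C$ paths are selected. Call a block *exceptional* if it contains a corner of a selected path. In particular, $I_0$ is exceptional. There are at most $C$ exceptional blocks, each of length at most $t^2+2t\sqrt R$. Their expected total length is at most $Ct/\delta$.

Suppose $I_k$ is not exceptional and none of the events $\mathcal E_{kj}$ occurs. Then all selected paths occupy the same rows on $I_k$. For a given chain, these rows determine on which side of $I_k$ each corner lies. Hence the smallest and largest $n_l$ among good paths on that chain lie on the same side. Every good path therefore occupies the same rows on $I_k$ as the selected paths, and $I_k$ has no contested column.

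It remains to prove, for each fixed row $j$, that

$$\sum_{k\ge1}b_k\,\mathbb P(\mathcal E_{kj})\le Ct/\delta.\tag{8}$$

*Step 2: random restriction.* Mark each block with $k\ge1$ with probability $1/2$, independently of everything else. Call a path *admissible* if its depth is at most $H$ and it has no corner in a marked block. Let $\pi^*$ be the admissible path of greatest weight, with ties broken by a fixed ordering. Paths of depth zero are admissible, so $w(\pi^*)\ge0$.

Let $\mathcal K$ be the set of marked $k$ for which some admissible path contains $I_k$ in row $j$. This set depends only on the marks. For $k\in\mathcal K$, put $\Sigma_k=\sum_{i\in I_k}(S_{ij}-1)$.

Let $\alpha_k\ge0$ be the best admissible weight among paths that miss $I_k$ in row $j$. Write the best admissible weight among paths that contain it as $\beta_k+s_j\Sigma_k$. Neither $\alpha_k$ nor $\beta_k$ depends on $(S_{ij})_{i\in I_k}$. Set $x_k=(\alpha_k-\beta_k)/s_j$.

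Fix inputs in $\mathcal E_{kj}$ and two paths witnessing this event. With probability at least $2^{-2d-1}$ over the marks, $I_k$ is marked and both paths are admissible. In that case $\alpha_k$ and $\beta_k+s_j\Sigma_k$ both lie in $[F_H-u,F_H]$, so $|\Sigma_k-x_k|\le\kappa u\le t$. Thus

$$\mathbb P(\mathcal E_{kj})\le C\,\mathbb P(k\in\mathcal K,\ |\Sigma_k-x_k|\le t).$$

Put $\chi_k=1\{I_k\subset\pi_j^*\}$ if $j\ge1$, and $\chi_k=1-1\{I_k\subset\pi_0^*\}$ if $j=0$. In both cases $1\{\Sigma_k>x_k\}\le\chi_k\le1\{\Sigma_k\ge x_k\}$. Apply Lemma 2 conditionally on the marks and on all inputs except $(S_{ij})_{i\in I_k}$. Summing over $k$ gives

$$\sum_kb_k\mathbb P(\mathcal E_{kj})\le Ct\,\mathbb E\sum_{k\in\mathcal K}\Sigma_k\chi_k+Ct^2\,\mathbb E\sum_{k\in\mathcal K}\min\{1,\sqrt{b_k}/|x_k|\}.\tag{9}$$

*Step 3: the first sum in (9).* For every column $i$, the function $\operatorname{sgn}(s_j)1\{i\in\pi_j^*\}$ is nondecreasing in $S_{ij}$. Given the marks, its product with $S_{ij}-1$ therefore has nonnegative mean. The first expectation in (9) adds these means over the columns in the blocks of $\mathcal K$. Including all remaining columns and using Lemma 1, we obtain

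$$\mathbb E\sum_{k\in\mathcal K}\Sigma_k\chi_k\le\mathbb E|\xi_j(\pi^*)|\le2\,\mathbb EG\le C/\delta.$$

*Step 4: the second sum in (9).* A path containing $I_k$ has depth at least $t^2k^2$. Hence $\beta_k+s_j\Sigma_k\le G-\delta t^2k^2/2$. Averaging over $(S_{ij})_{i\in I_k}$ gives

$$\beta_k\le G^{(k)}-\delta t^2k^2/2,$$

where $G^{(k)}$ is the corresponding conditional mean of $G$. Since $|x_k|\ge\alpha_k-\beta_k\ge-\beta_k$, we have $|x_k|\ge\delta t^2k^2/4$ unless $G^{(k)}>\delta t^2k^2/4$. By Markov's inequality, the second expectation in (9) is at most

$$\sum_{k\ge1}\left(\min\Big\{1,\frac C{(\delta tk)^2}\Big\}+\frac C{\delta t\,k^{3/2}}\right)\le\frac C{\delta t}.$$

Here we used $\sum_{k\ge1}\min\{1,y^2/k^2\}\le2y$. Steps 3 and 4 give (8). ∎

*Proof of Theorem 1.* For $0\le\omega\le1$, let $\mathbb E_\omega$ denote expectation under the laws $(1-\omega)P_j+\omega P_j'$. These laws are $\kappa$-regular, because the means agree and $v$ is concave. The variable $F_H$ depends on finitely many inputs, so $\mathbb E_\omega F_H$ is a polynomial in $\omega$, with

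$$\frac d{d\omega}\mathbb E_\omega F_H=\sum_{j=0}^d\sum_{i=0}^H\mathbb E_\omega\int F_H\big|_{S_{ij}=x}\,(P_j'-P_j)(dx).$$

As a function of $x\ge0$, the integrand is a maximum of affine functions with slopes $0$ or $s_j$. It therefore equals an affine function plus $|s_j|(x-U_{ij})^+$, where $U_{ij}$ does not depend on $S_{ij}$. If only one slope occurs among the paths, take $U_{ij}=0$.

Affine functions integrate to zero against $P_j'-P_j$. The inner integral thus vanishes if $U_{ij}\le0$, and otherwise equals $|s_j|\int_{U_{ij}}^\infty(\bar P_j'-\bar P_j)\,dx$. Consequently,

$$\Big|\frac d{d\omega}\mathbb E_\omega F_H\Big|\le\sum_j\int_0^\infty|\bar P_j'(x)-\bar P_j(x)|\sum_i\mathbb P_\omega(0<U_{ij}\le x)\,dx.$$

Take $u=\max\{x,2\}$. The event $\{S_{ij}\le u\}$ is independent of $U_{ij}$ and has probability at least $1/2$. If it occurs and $0<U_{ij}\le x$, the best weights of paths using and avoiding $(i,j)$ differ by $|s_j||S_{ij}-U_{ij}|\le u$. Column $i$ is then contested. Lemma 3 gives

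$$\sum_i\mathbb P_\omega(0<U_{ij}\le x)\le C(1+x)/\delta.$$

Integrate over $\omega$, and let $H\to\infty$ by monotone convergence. ∎

### A.3 Proof of Theorem 2

*Regularity of the true laws.* Let $D$ be the difference of two independent draws from $P_j^\circ$. The triangle inequality for the metric $\min\{|x-y|,1\}$ gives $\mathbb E\min\{D^2,1\}\le4v(P_j^\circ)$. Cauchy–Schwarz gives

$$(\mathbb ED^2)^2\le\mathbb E\min\{D^2,1\}\cdot\mathbb E(D^2+D^4).$$

By Assumption 1, all $P_j^\circ$ are therefore $\kappa$-regular for some $\kappa\ge2K$ depending only on $K$ and $p$.

*Error in the shapes.* Let $\widetilde P_j$ be the empirical law of the observations in row $j$ divided by the true mean $m_j$. Put $z=\sum_j\zeta(\widetilde P_j,P_j^\circ)$. Minkowski's inequality and $p>4$ give

$$\|z\|_2\le N^{-1/2}\sum_j\int_0^\infty(1+x)\sqrt{\bar P_j^\circ(x)}\,dx\le CN^{-1/2}.\tag{10}$$

We use two elementary properties of $\zeta$:

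- If $f$ is locally Lipschitz with $|f'(x)|\le1+x$, then $|\int f\,d(P-P')|\le\zeta(P,P')$. In particular, $|v(P)-v(P')|\le2\zeta(P,P')$.
- For any coupling $(X,X')$ of $P$ and $P'$, we have $\zeta(P,P')\le\mathbb E|\phi(X)-\phi(X')|$, where $\phi(x)=x+x^2/2$.

By the first property, the mean $\widetilde m_j$ of $\widetilde P_j$ is within $z$ of one, and its second moment is at most $C+2z$. Let $\Omega$ be the event that all $\widetilde m_j\ge1/2$. The law $\widehat P_j$ is obtained from $\widetilde P_j$ by dividing by $\widetilde m_j$. On $\Omega$, the second property therefore gives

$$\zeta(\widehat P_j,P_j^\circ)\le Cz(1+z),\qquad\text{and also}\qquad \operatorname{Var}(\widehat P_j)\le C(1+z).$$

Let $\Delta=\sup_s|q_{\widehat P}(s)-q_{P^\circ}(s)|$, with the supremum over the box (3). Choose a small constant $z_0>0$ and consider three cases.

1. On $\Omega\cap\{z\le z_0\}$, all $\widehat P_j$ are $2\kappa$-regular. Theorem 1 gives $\Delta\le Cz/\delta$.
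2. On $\Omega\cap\{z>z_0\}$, Lemma 1 gives $\Delta\le C(1+z)/\delta\le Cz/\delta$.
3. Off $\Omega$, we use that $\widehat P_j$ has mean one and support in $[0,N]$. Its variance is at most $N$, so Lemma 1 gives $\Delta\le CN/\delta$.

Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathbb P(\Omega^c)\le(d+1)e^{-N/C}$. Together with (10), this yields $\mathbb E\Delta^2\le C/(N\delta^2)$.

*Error in the means.* The function $q_{P^\circ}$ is convex, nondecreasing and nonnegative. By Lemma 1 it is at most $C/\delta$ on $[0,1-\delta/2]^d$. Its coordinate slopes on $[0,1-\delta]^d$ are thus at most $C/\delta^2$. Both $s$ and $\widehat s$ satisfy (3), so

$$\sup_a|\widehat Q(a)-Q_P(a)|\le\Delta+C\delta^{-2}\sum_j|\widehat m_j-m_j|.$$

Moreover, $|\widehat m_j-m_j|\le\min\{2\eta,|\bar S_j-m_j|\}$, whose second moment is at most $C\min\{\eta^2,N^{-1}\}$. This proves the uniform bound on $\widehat Q$. Finally, (2) gives

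$$\|\widehat g-\nabla J_P(\theta)\|\le\mathbb E\|Z\|\cdot\sup_a|\widehat Q(a)-Q_P(a)|.\qquad∎$$

### A.4 Proof of Theorem 3

Condition on the data. In this subsection the $S_{ij}$ are drawn from $\widehat P_j$, and $s=\widehat s$ is computed from an independent action $A$. Then $\widehat g=\mathbb E[FZ]$. All bounds on path weights below hold uniformly in $A$. Write $\Lambda$ for any factor bounded by $C(L+\log(N/\varepsilon))^C$.

*Step 1: truncation.* There are at most $Cn^{d-1}$ paths of depth $n\ge1$. For $n\ge2d/\delta$, each has weight at most $2nL$ and mean weight at most $-\delta n/2$. Its weight is a sum of at most $3n$ independent terms, each with range at most $L$. Hoeffding's inequality gives, for $H\ge2d/\delta$,

$$0\le\mathbb E(F-F_H)\le\sum_{|\pi|>H}\mathbb E\,w(\pi)^+\le CL\sum_{n>H}n^de^{-\delta^2n/(6L^2)}.$$

Let $H=2^{\ell_*}$ be the smallest power of two above $C_1L^2\delta^{-2}\log(2NL/\delta)$. For a large enough $C_1=C_1(d)$, the last bound is at most $N^{-1/2}$. Also $\sqrt H\le\Lambda/\delta$ and $\ell_*\le\Lambda$.

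*Step 2: tables for block sums.* Let $M\ge\ell_*+1$ be a budget, chosen below. For $0\le\ell\le\ell_*$, form a grid on $[-2^\ell L,2^\ell L]$ from its endpoints and those points

$$\pm2^{\ell/2}\big((1+M^{-1/2})^k-1\big),\qquad k\ge0,$$

that lie in the interval. The grid has at most $\Lambda\sqrt M$ points. Let $\mathsf r_\ell(x)$ round $x$ randomly to one of the two adjacent grid points, with mean $x$. Its variance is at most $2(2^\ell+x^2)/M$.

Using independent randomness for each rounding, define

$$X^0_{kj}=\mathsf r_0(S_{kj}-1),\qquad X^\ell_{kj}=\mathsf r_\ell\big(X^{\ell-1}_{2k-1,j}+X^{\ell-1}_{2k,j}\big).$$

For fixed $\ell$ these variables are independent, and their laws do not depend on $k$. Direct convolution computes all these laws in $\Lambda(N+M)$ operations. A draw from any of them then costs one binary search.

The variable $X^\ell_{kj}$ approximates the centered input sum over $(2^\ell(k-1),2^\ell k]$. Its error has mean zero given the inputs, and the errors are independent across $k$. Their variance $e_\ell$ in any fixed row satisfies

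$$e_\ell\le2e_{\ell-1}+\frac2M\big(2^\ell+2^\ell L^2+2e_{\ell-1}\big),\qquad e_{-1}=0.$$

Dividing by $2^\ell$ and iterating gives

$$e_\ell\le C\,2^\ell L^2(\ell+1)/M.\tag{11}$$

*Step 3: coarse paths.* Let $B_j(n)=\sum_{i=1}^n(S_{ij}-1)$. Removing the left endpoint of each service interval changes the weight of a path to

$$w'(\pi)=\sum_{l=1}^r\Big[s_{j_l}\big(B_{j_l}(n_l)-B_{j_l}(n_{l-1})\big)-(1-s_{j_l})(n_l-n_{l-1})\Big]-B_0(n_r).$$

We have $0\le w-w'\le dL$. Let $\bar F^\ell\le F_H$ be the maximum of $w'$ over paths of depth at most $H$ whose corners are multiples of $2^\ell$.

Take a path attaining $F_H$, and round each length $n_l-n_{l-1}$ down to a multiple of $2^\ell$. The drift terms in $w'$ do not decrease, and each corner moves by at most $d2^\ell$. Hence

$$F_H-\bar F^\ell\le dL+(2d+1)\max_j\ \max_{n,n'\le H,\ |n-n'|\le d2^\ell}|B_j(n)-B_j(n')|.$$

By Hoeffding's inequality and a union bound, the right side has $L^2$ norm at most $\Lambda2^{\ell/2}$.

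Define $F^\ell$ like $\bar F^\ell$, but with the centered block sums replaced by the $X^\ell_{kj}$. Doob's inequality and (11) give $\|F^\ell-\bar F^\ell\|_2\le\Lambda\sqrt{H/M}$. Set $F^{-1}=F_H$ and $F^{\ell_*+1}=\bar F^{\ell_*+1}=0$. For $-1\le\ell\le\ell_*$ we obtain

$$\|(F^\ell-F^{\ell+1})Z\|_2\le\Lambda\big(2^{\ell/2}+\sqrt{H/M}\big),\tag{12}$$

where $\Lambda$ does not depend on $M$.

To sample this difference, draw an action and the level-$\ell$ array, using the original inputs when $\ell=-1$. Build the next array from it, and evaluate both maxima by dynamic programming along each chain. This takes $O(H2^{-\ell})$ arithmetic operations and table searches.

*Step 4: combining the levels.* We have

$$\mathbb E[F_HZ]=\sum_{\ell=-1}^{\ell_*}\mathbb E[(F^\ell-F^{\ell+1})Z].$$

Estimate term $\ell$ by averaging $\lfloor M2^\ell/H\rfloor$ independent samples, and by zero if this number is zero. In both cases (12) bounds the root mean squared error by $\Lambda\sqrt{H/M}$.

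Let $\widetilde g$ be the sum of these estimates. Its root mean squared distance from $\widehat g$ is at most

$$CN^{-1/2}+\frac{\Lambda_0}{\delta\sqrt M},$$

where $\Lambda_0$ is a factor of type $\Lambda$ that does not depend on $M$. Taking $M=\lceil N\Lambda_0^2\rceil+\ell_*+1$ gives the stated accuracy in $\Lambda N$ operations.

Finally, on the event $\Omega$ of Appendix A.3, $L$ is at most a constant times the largest observation. Off $\Omega$ we have $L\le N$. With a finite exponential moment, every fixed moment of $L$ is therefore polylogarithmic in $N$. ∎

### A.5 Proof of Theorem 4

In Steps 1 and 2, constants depend only on $d,c,\theta$. Take exponential workloads with mean one. Take gamma inter-arrival times with mean $1/\lambda$ and squared coefficient of variation $\nu\ge1$. Assume $\varepsilon\le\min\{1/2,\nu^{-1/2}\}$.

For a fixed action $A$, write $\varphi(\lambda)$ for the cost and put $\bar s=\max_j1/A_j$. Then $2\delta\le1-\bar s\le\varepsilon$. The function $\varphi$ is convex, since the loads $\lambda/A_j$ are linear in $\lambda$.

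*Step 1: the cost when arrival variability dominates.* For $|\lambda-1|\le\delta$, set $\gamma=1-\lambda\bar s\in[\delta,2\varepsilon]$. We claim that

$$\Big|\varphi(\lambda)-\frac\nu{2(1-\lambda\bar s)}\Big|\le\frac{C\sqrt\nu}\varepsilon.\tag{13}$$

For the upper bound, use (5) with $\gamma$ in place of $\delta$. Assign drift $(1-\omega)\gamma$ to row zero, and share the remaining $\omega\gamma$ among the service rows as in Lemma 1. By (4),

$$\varphi(\lambda)\le\frac\nu{2(1-\omega)\gamma}+\frac C{\omega\gamma}.$$

Now take $\omega=1/(2\sqrt\nu)$.

For the lower bound, keep only the paths whose chain is a single slowest station, and apply Jensen's inequality to its workloads. This gives

$$\varphi(\lambda)\ge\mathbb EW,\qquad W=\sup_{n\ge0}\sum_{i=1}^n(1-\gamma-T_i),$$

where the $T_i$ are gamma with mean one and variance $\nu$. The increments are bounded above and have negative mean, so $\mathbb EW^2<\infty$.

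Let $T$ be another independent draw, and put $I=(T-W-1+\gamma)^+$. Taking first and second moments in $W\overset d=(W+1-\gamma-T)^+$ gives Marshall's identities [15]:

$$\mathbb EI=\gamma,\qquad 2\gamma\,\mathbb EW=\nu+\gamma^2-\mathbb EI^2.$$

Because $\nu\ge1$, the density of $T$ satisfies $f(x+y)\le e^{-y/\nu}f(x)$. Hence $\mathbb E(T-x)^+\le\nu\,\mathbb P(T>x)$ for $x\ge0$. Integrating in $x$ from $W+1-\gamma$ gives $\mathbb EI^2\le2\nu\,\mathbb EI$. Thus $\mathbb EW\ge\nu/(2\gamma)-\nu$. Since $\nu\le\sqrt\nu/\varepsilon$, this proves (13).

The one-sided derivatives of a convex function lie between its backward and forward difference quotients. Apply this with step $\delta\nu^{-1/4}/2$. The approximating function in (13) has second derivative at most $C\nu\varepsilon^{-3}$. For $1\le\lambda\le1+\eta$, both one-sided derivatives therefore satisfy

$$\Big|\varphi'(\lambda)-\frac{\nu\bar s}{2(1-\lambda\bar s)^2}\Big|\le\frac{C\nu^{3/4}}{\varepsilon^2}.\tag{14}$$

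*Step 2: separating the gradients.* Choose a station $j$ with the smallest $\mu_j$. We claim that if $\Psi'\ge b>0$ on the range of $\bar s$, then

$$\mathbb E[\Psi(\bar s)Z_j]\ge b\,\varepsilon/C.\tag{15}$$

Replace $Y_j$ by an independent copy $Y_j'$, and let $\bar s'$ and $Z_j'$ be the resulting values. The left side of (15) equals

$$\tfrac12\,\mathbb E[(\Psi(\bar s)-\Psi(\bar s'))(Z_j-Z_j')],$$

and this integrand is nonnegative. Consider the event that $Y_j\ge1/2$, $Y_j'\le1/4$, and $Y_k\le1/4$ for all $k\ne j$. Its probability is a positive constant. On it, $Z_j-Z_j'\ge\log2$ and

$$\bar s-\bar s'\ge\frac{c(\mu_j-1)}{4\mu_j^2}\ge\frac{c\varepsilon}8.$$

This proves (15).

Write $g(\nu,\lambda)=\mathbb E[\varphi(\lambda)Z_j]$ for the $j$th coordinate of the gradient. Apply (15) to $\Psi(x)=1/(1-x)$ with $b=\varepsilon^{-2}$, and to $\Psi(x)=x/(1-\lambda x)^2$ with $b=\varepsilon^{-3}$. Together with (13) and (14), this gives

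$$|g(1,1)|\le\frac C\varepsilon,\qquad g(\nu,1)\ge\frac{\nu/C-C\sqrt\nu}{\varepsilon},\qquad g(\nu,\lambda)-g(\nu,1)\ge(\lambda-1)\frac{\nu/C-C\nu^{3/4}}{\varepsilon^2}.$$

Fix a large $\nu_*=\nu_*(d,c,\theta)\ge4$ and put $\varepsilon_0=\nu_*^{-1/2}$. For $\varepsilon\le\varepsilon_0$ and $1\le\lambda\le1+\eta$,

$$g(\nu_*,1)-g(1,1)\ge\varepsilon^{-1},\qquad g(\nu_*,\lambda)-g(\nu_*,1)\ge(\lambda-1)\varepsilon^{-2}.\tag{16}$$

Choose $K_0$ so that all laws with $(\nu,\lambda)\in[1,\nu_*]\times[1,2]$, and the exponential workload law, satisfy the moment and variance conditions of Assumption 1. The models with $1\le\lambda\le1+\eta$ then belong to $\mathcal P_\eta$.

*Step 3: two-point testing.* We use Le Cam's bound in the following form [20, Theorem 2.2]. If two data distributions have Kullback–Leibler divergence at most $D$, and their scalar targets differ by $\Delta$, then every estimator has mean squared error at least $\Delta^2e^{-D}/16$ under one of them.

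The gamma laws form a smooth exponential family. On the compact set $[1,\nu_*]\times[1,2]$, the divergence between two samples of size $N$ is therefore at most $CN$ times the squared distance between their parameters.

First divide $[1,\nu_*]$ into $\lceil\sqrt N\rceil$ equal intervals. By (16), the values of $g(\cdot,1)$ at the endpoints of some interval differ by at least $1/(2\varepsilon\sqrt N)$. The corresponding divergence is at most $C$. The minimax error is thus at least $1/(CN\varepsilon^2)$.

Next compare $(\nu_*,1)$ with $(\nu_*,1+\min\{\eta,N^{-1/2}\})$. The divergence is again at most $C$. By (16), the minimax error is at least $\min\{\eta^2,N^{-1}\}/(C\varepsilon^4)$.

The larger of these two bounds is at least half their sum, which proves the theorem. ∎
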